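# On the Role of Context in Shuffling: The Optimal Noise for Shuffled DP-SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private SGD (DP-SGD) is usually run on shuffled batches, but its privacy is usually computed for a different sampling scheme. How much noise shuffling really requires has remained open. Chua et al. (2024a) derived a lower bound from one pair of datasets and conjectured that this pair is the worst case. We treat an epoch as a token sequence with a single relevant token, and write its likelihood ratio as the prompt-attention of Oymak et al. (2023). This gives three results. (1) The conjecture is false as an exact statement: adaptive queries always leak strictly more. (2) It is true to first order. We determine the optimal noise up to a factor $1+o(1)$ as the number of batches grows, for every batch size, dimension and adaptive query rule. (3) We find the sharp constant in privacy amplification by shuffling for adaptive randomizers whose likelihood ratios have bounded moments, including Gaussian noise and the class of all $\varepsilon_0$-locally private randomizers.

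## 1 Introduction

DP-SGD clips each example's gradient, sums the gradients in a batch, and adds Gaussian noise (Abadi et al., 2016). Its standard analysis assumes Poisson sampling. Implementations typically shuffle the data and cut it into $T$ batches instead. Chua et al. (2024a,b) showed that shuffling can be much less private, and audits confirm this (Annamalai et al., 2024). These works give only lower bounds on the leakage, which leaves a basic question:

> *How much noise does shuffled DP-SGD need? Is the known bad example the worst one?*

Our approach comes from the theory of prompt-tuning. In the data model of Oymak et al. (2023), relevant tokens equal $q_\star+yw_\star$ and are hidden among noisy ones. The *context* $q_\star$ says nothing about the label $y$, but it lets softmax attention locate the relevant tokens. By replacing the softmax denominator with its mean and computing the variance of the numerator, they show that the signal-to-noise ratio gains a factor exponential in $\|q_\star\|^2$.

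A privacy attacker faces the same task. The tokens are the noisy batch gradients, the relevant token is the batch containing the target record, and the label is that record's value. Since the batch size is fixed, the target displaces another record, and this creates a context. Hence we also ask:

> *How much context can an attacker create by choosing the other records and adapting the queries?*

**Contributions.**

- We disprove the exact conjecture of Chua et al. (2024a), for every $T\ge2$, every noise level and every $\varepsilon$ (Theorem 1).
- We show that the likelihood ratio of any adaptive shuffled protocol, after some side information is revealed, is an attention average with nearly uniform positional weights (Lemma 2). To first order, heterogeneous records and adaptivity therefore add no context.
- We determine the optimal noise for shuffled DP-SGD under both zero-out and replace-one adjacency (Theorem 2).
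- We obtain the sharp one-epoch amplification constant for general randomizers (Theorem 3 and Corollary 2).

**Related works.** Amplification by shuffling goes back to Erlingsson et al. (2019) and Cheu et al. (2019). The main tools for upper bounds are the privacy blanket (Balle et al., 2019) and the clone reduction (Feldman et al., 2021, 2023). Clones give the right order for pure local privacy. A sharper version, later restricted to a subclass of randomizers, is numerically close to ternary randomized response. For Gaussian noise, the clone bounds first pass to an $(\varepsilon_0,\delta_0)$ guarantee, which loses an unbounded factor at constant noise.

Takagi and Liew (2026) derive asymptotic upper and lower bounds from the blanket for non-adaptive randomizers. Their bounds meet for some randomizers, such as randomized response with at least three values, but need not meet for Gaussian noise. Lower bounds for the shuffled Gaussian mechanism also appear in Liew and Takahashi (2022) and Koskela et al. (2023). A worst-case pair is known for balls-and-bins sampling, where records choose their batches independently and nothing is displaced (Chua et al., 2025; Feldman and Shenfeld, 2025). We know of no earlier matching upper bound for shuffled DP-SGD.

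Our coupling refines the single swap of Erlingsson et al. (2019). We also use the clone reduction for a crude tail bound, the moment method of Abadi et al. (2016) for composition, and the maximum test of Chua et al. (2024a) for one lower bound.

## 2 Problem setting

### 2.1 Motivation: Shuffled DP-SGD

A dataset has $bT$ records. In each of $E$ epochs, a fresh uniform permutation splits it into $T$ batches $B_t$ of size $b$. At each step the analyst uses all earlier outputs to choose a query $\psi_t$, which maps records into the unit ball of $\mathbb R^d$. The analyst then observes
$$Y_t=\sum_{i\in B_t}\psi_t(x_i)+\sigma Z_t,\qquad Z_t\sim\mathcal N(0,I).$$
DP-SGD is the case where $\psi_t$ is the clipped gradient at the current iterate.

Adjacent datasets differ in one *target* record, whose value is $x$ or $x'$. Under **replace-one** adjacency these values are arbitrary. Under **zero-out** adjacency one of them is a null record $\perp$ with $\psi_t(\perp)=0$.

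Let $H_\varepsilon(P\|P')=\int(P-e^\varepsilon P')_+$. Two laws are *$(\varepsilon,\delta)$-close* if $H_\varepsilon\le\delta$ in both directions. The mechanism is $(\varepsilon,\delta)$-private if its two output laws are $(\varepsilon,\delta)$-close for all adjacent datasets and all query rules. We write $\sigma_\star$ for the infimum of the noise levels at which this holds.

### 2.2 Contextual model of an epoch

A **protocol** places $T$ records, including the target, in uniformly random order. The record $k$ placed at step $t$ emits $Y_t$ with density $f_t(\cdot|k)$, which may depend on $Y_1,\dots,Y_{t-1}$. For a given step and history, all these densities have the same support. We write $P$ and $P'$ for the output laws when the target is $x$ and $x'$.

A protocol is **Gaussian** if $f_t(\cdot|k)=\mathcal N(c_t+\psi_t(k),\sigma^2I)$, where $c_t$ does not depend on $k$ or on the target's value.

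**Observation 1 (The batch size plays no role).** *Conditionally on a data-independent variable, each epoch of shuffled DP-SGD is a Gaussian protocol.*

To see this, mark one record in each batch: the target in its own batch, and a uniformly random record elsewhere. Condition on the unmarked part of every batch. All $T!$ placements of the marked records remain equally likely, and the unmarked records contribute $c_t$. Since $H_\varepsilon$ is jointly convex, it suffices to prove upper bounds for protocols.

Suppose that the target contributes $v$ or $v'$, and another record would contribute $u$. Relative to that record, the relevant token has mean $q\pm w$, where
$$q=\tfrac12(v+v')-u,\qquad w=\tfrac12(v-v').$$
This is the contextual model of Oymak et al., with noise on the relevant token as well. Let $\mu=1/\sigma$ and let $\varphi_v$ be the density of $\mathcal N(v,\sigma^2I)$. The label information is
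$$\int\frac{(\varphi_v-\varphi_{v'})^2}{\varphi_u}=e^{\mu^2\|q+w\|^2}+e^{\mu^2\|q-w\|^2}-2e^{\mu^2\langle q+w,\,q-w\rangle}.\tag{1}$$
For $q\perp w$ this equals $4e^{\mu^2\|q\|^2}\sinh(\mu^2\|w\|^2)$, which displays the exponential gain from context.

**Lemma 1 (Strongest context).** *The maximum of (1) over $u,v,v'$ in the unit ball, with $v'=0$ in the zero-out case, is*
$$\chi(\sigma)=\begin{cases}e^{4/\sigma^2}-2e^{2/\sigma^2}+e^{1/\sigma^2}&\text{(zero-out)},\\ e^{4/\sigma^2}-1&\text{(replace-one)}.\end{cases}$$
*Moreover, $\chi(s\sigma)\le\chi(\sigma)/s^2$ for all $s\ge1$.*

### 2.3 Baseline pairs

Take $d=1$ and $\psi_t(x)=x$. Let all non-target records equal $-1$, and let the target be $1$, $\perp$ or $-1$. After adding $b$ to each output, one epoch has law $G_2$, $G_1$ or $G_0$ respectively, where
$$G_m=\frac1T\sum_{t=1}^T\mathcal N(me_t,\sigma^2I_T).$$
The **baseline pair** is $(G_2,G_1)$ for zero-out adjacency and $(G_2,G_0)$ for replace-one adjacency. Each attains the maximum in Lemma 1. Chua et al. (2024a) conjectured that $(G_2,G_1)$ is the exact worst case for one epoch.

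### 2.4 Assumptions and notations

Theorem 2 concerns the following regime.

**Assumption 1.** *The parameter $\varepsilon>0$ is fixed and $T\to\infty$. The number of epochs $E\ge1$ and the parameter $\delta$ may depend on $T$, with $\delta\le1/T$ and $\log(E/\delta)=T^{o(1)}$.*

The usual choice $\delta\le1/(bT)$ implies $\delta\le1/T$. We place no condition on $b$ or $d$.

**Notation.** For a protocol, define
$$\chi=\sup\int\frac{\big(f_t(\cdot|x)-f_t(\cdot|x')\big)^2}{f_t(\cdot|k)},\qquad K_r=\sup\int\frac{f_t(\cdot|k')^r}{f_t(\cdot|k)^{r-1}},\qquad K=K_2.$$
The suprema run over steps, histories, non-target records $k$, and all records $k'$, including $x$ and $x'$. A Gaussian protocol has $\chi\le\chi(\sigma)$ and $K_r\le e^{2r(r-1)\mu^2}$. We write $\bar\Phi$ for the standard normal tail and identify laws with their densities.

## 3 Contrasting adaptive queries to the baseline

**Theorem 1 (The baseline is never the exact worst case).** *For every $T\ge2$, $b\ge1$, $\sigma>0$ and $\varepsilon\ge0$, there are zero-out adjacent datasets and a one-dimensional adaptive query rule whose one-epoch laws satisfy*
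$$\max\{H_\varepsilon(P\|P'),H_\varepsilon(P'\|P)\}>\max\{H_\varepsilon(G_2\|G_1),H_\varepsilon(G_1\|G_2)\}.$$

The reason is that one step of the baseline can move the evidence only a bounded distance in one direction. After some histories, the last step cannot change the attacker's decision. A different last query still can.

## 4 Sharp characterization of privacy

### 4.1 The likelihood ratio is prompt-attention

**Lemma 2 (Attention representation).** *Consider any protocol with $T\ge3$. Its output $Y$ can be coupled with a variable $\tau$ so that the following holds.*

*There is a reference law for $(\tau,Y)$, with filtration $\mathcal F_t=\sigma(\tau,Y_1,\dots,Y_t)$, under which the laws for targets $x$ and $x'$ have densities*
$$p=\frac1T\sum_{t=1}^Ta_t\,\ell_t(x),\qquad p'=\frac1T\sum_{t=1}^Ta_t\,\ell_t(x').\tag{2}$$
*Here $\ell_t(k)$ is the likelihood ratio of record $k$ at step $t$. The weight $a_t$ is $\mathcal F_{t-1}$-measurable and has mean one, and $\mathbb Ea_t^2\le1+K^2/(t-2)$ for $t\ge3$.*

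*If $R$ is the reference law of $Y$ alone, then*
$$\int\frac{(P-P')^2}{R}\le\frac\chi T\left(1+\frac{K^2(2+\log T)}T\right).\tag{3}$$

Equation (2) says that
$$\frac p{p'}=\sum_t\big[\operatorname{softmax}\big(\log a+\log\ell(x')\big)\big]_t\;\frac{\ell_t(x)}{\ell_t(x')}.$$
For Gaussian noise and $t\ge2$, the score $\log\ell_t(x')$ is affine in the token $Y_t$. So this is prompt-attention with a positional bias $\log a_t$.

The bias contains whatever the displaced record reveals about the target's position. Swapping that record into the first step would leave a bias of constant order. We instead hide it at a random *earlier* step. The randomness makes $a_t$ close to one. Choosing an earlier step makes $a_t$ predictable, so that adaptive queries cannot exploit it.

### 4.2 The optimal noise

Define $\sigma_{\rm bulk}$ and $\sigma_{\rm tail}$ by
$$\chi(\sigma_{\rm bulk})=\frac{T\varepsilon^2}{2E\log(1/\delta)},\qquad\sigma_{\rm tail}=\frac{\sqrt2}{\sqrt{\log(TE/\delta)}-\sqrt{\log(E/\delta)}}.$$

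**Theorem 2 (Main theorem: Optimal noise).** *Under Assumption 1, for either adjacency and for all $b$ and $d$,*
$$\sigma_\star=(1+o(1))\max\{\sigma_{\rm bulk},\sigma_{\rm tail}\}.$$
*The same formula gives the least noise at which $E$ independent copies of the baseline pair are $(\varepsilon,\delta)$-close.*

The two terms correspond to two attacks. Below $\sigma_{\rm bulk}$, soft attention accumulates enough evidence over many steps. Below $\sigma_{\rm tail}$, a single step exposes the target with probability greater than $\delta$.

Let $\sigma_{\rm bins}$ be the optimal noise for balls-and-bins sampling.

**Corollary 1 (The price of a fixed batch size).** *Take zero-out adjacency, and suppose in addition that $E/\delta\le T^{O(1)}$. Then $\sigma_\star/\sigma_{\rm bins}\to2$ if $E\log(1/\delta)/T\to0$, and $\sigma_\star/\sigma_{\rm bins}\to1$ if $E\log(1/\delta)/T\to\infty$.*

### 4.3 One epoch with a general randomizer

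We now fix the randomizer and ask how small $\varepsilon$ becomes after one shuffle.

**Theorem 3 (Sharp amplification).** *Fix $c>1/2$, $\chi_0>0$ and $\kappa\in(0,1)$. Let $\delta=T^{-c}$ and*
$$\varepsilon_T=\sqrt{(2c-1)\,\chi_0\log T/T}.$$
*The following hold for all large $T$.*

1. *Consider protocols with $\chi\le\chi_0$ for which each $K_r$ is bounded independently of $T$. Their laws $P,P'$ are $((1+\kappa)\varepsilon_T,\delta)$-close.*
2. *Suppose that at every step the target emits a fixed density $f$ or $f'$, and all other records emit a fixed density $g$. If every $K_r$ is finite and $\int(f-f')^2/g=\chi_0$, then $P,P'$ are not $((1-\kappa)\varepsilon_T,\delta)$-close.*

The construction in part 2 is the standard one. The new statement is that no adaptive protocol on any dataset leaks more, to first order.

**Corollary 2 (Optimal constants).** *For $\delta=T^{-c}$, the optimal one-epoch privacy parameter is $(1+o(1))\varepsilon_T$, with the following values of $\chi_0$.*

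- *For shuffled DP-SGD with fixed noise $\sigma$, $\chi_0=\chi(\sigma)$.*
- *For the worst case over adaptively chosen $\varepsilon_0$-locally private randomizers, with $\varepsilon_0>0$ fixed,*
$$\chi_0=(e^{\varepsilon_0}-1)^2\max\left\{\frac1{e^{\varepsilon_0}},\frac2{e^{\varepsilon_0}+2}\right\}.$$

*Binary randomized response attains the second value when $\varepsilon_0\le\log2$. Ternary randomized response attains it otherwise.*

## Discussion

Shuffling leaks more than independent allocation because the displaced record marks the target's batch. Lemma 1 bounds the strength of this mark, and Lemma 2 shows that nothing else helps to first order.

Inequality (3) is explicit, but Theorems 2 and 3 are asymptotic and should not be used as a numerical accountant. We do not determine the exact privacy curve at finite $T$, which by Theorem 1 differs from the baseline. Our upper bound also needs a fresh permutation in every epoch.

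## A Proofs of results on the context and the baseline

### A.1 Proof of Lemma 1

The map $u\mapsto1/\varphi_u(y)$ is convex, so we may assume $\|u\|=1$. Put $e=-u$, $g=v-u$ and $h=v'-u$. The constraint $\|v\|\le1$ reads $\|g\|^2\le2\langle g,e\rangle$, and likewise for $h$. Expanding (1) gives
$$\sum_{j\ge1}\frac{\mu^{2j}}{j!}\,c_j,\qquad c_j=\|g\|^{2j}+\|h\|^{2j}-2\langle g,h\rangle^j=\|g^{\otimes j}-h^{\otimes j}\|^2.$$

**• Zero-out.** Here $h=e$. Since $\langle g,e\rangle\ge\|g\|^2/2$ and $\|g\|\le2$,
$$c_j\le1+(1-2^{1-j})\|g\|^{2j}\le4^j-2\cdot2^j+1.$$
Equality holds for $v=-u$.

**• Replace-one.** Let $\hat g,\hat h$ be the directions of $g,h$, taking $e$ for a zero vector. Put
$$\alpha=\langle\hat g,e\rangle^j,\qquad\beta=\langle\hat h,e\rangle^j,\qquad\gamma=\langle\hat g,\hat h\rangle^j.$$
The constraints give $g^{\otimes j}=2^js\alpha\,\hat g^{\otimes j}$ and $h^{\otimes j}=2^js'\beta\,\hat h^{\otimes j}$ for some $s,s'\in[0,1]$. By convexity in $(s,s')$,
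$$4^{-j}c_j\le\max\{\alpha^2,\ \beta^2,\ \alpha^2+\beta^2-2\alpha\beta\gamma\}.$$
The Gram determinant of $e^{\otimes j},\hat g^{\otimes j},\hat h^{\otimes j}$ is $1+2\alpha\beta\gamma-\alpha^2-\beta^2-\gamma^2$, and it is nonnegative. Hence $c_j\le4^j$. Equality holds for $u=v'=-v$.

Summing over $j$ gives both formulas. Each is a power series in $\mu^2$ with nonnegative coefficients and no constant term, which gives the last claim. ∎

### A.2 Proof of Theorem 1

Use the datasets of Section 2.3, with target $1$ under $P$ and $\perp$ under $P'$. We allow two queries: the *standard* query $\psi(x)=x$, and the *flat* query $\psi(x)=-1$ for $x\ne\perp$.

Take as reference the law under which $Z_t=(Y_t+b)/\sigma$ are i.i.d. standard normal. Under either query, a batch without the target has likelihood ratio one. Under the standard query, the target's batch has likelihood ratio
$$A_t=e^{2\mu Z_t-2\mu^2}\ \text{ under }P,\qquad A'_t=e^{\mu Z_t-\mu^2/2}\ \text{ under }P'.$$
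Under the flat query, the two ratios are $1$ and $A'_t$.

**• First direction.** We have $H_\varepsilon(P\|P')=T^{-1}\mathbb E(\sum_tX_t)_+$, where $X_t=A_t-e^\varepsilon A'_t$ at a standard step and $X_t=1-e^\varepsilon A'_t$ at a flat step. Both increments have mean $1-e^\varepsilon$. The standard increment is unbounded above and is at least some constant $-C$. The flat increment is unbounded below.

Use the standard query for $t<T$, and let $S=\sum_{t<T}X_t$. The event $S>C$ has positive probability. On this event, the standard last query gives $\mathbb E[(S+X_T)_+|S]=S+1-e^\varepsilon$. The flat query gives strictly more, because $S+X_T$ has the same mean and can be negative. Switching to the flat query on this event therefore exceeds $H_\varepsilon(G_2\|G_1)$.

**• Second direction.** For $H_\varepsilon(P'\|P)$, the standard increment $A'_t-e^\varepsilon A_t$ is unbounded below and is at most some constant $C$. The flat increment $A'_t-e^\varepsilon$ is unbounded above. On the positive-probability event $S<-C$, the standard last query contributes zero and the flat one contributes a positive amount. Switching on this event exceeds $H_\varepsilon(G_1\|G_2)$.

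We use the rule for whichever baseline direction is larger. ∎

## B Proof of Lemma 2

**Step 1: The coupling.** Let $\tau=(\tau_2,\dots,\tau_T)$ be a uniform ordering of the non-target records. Independently, let $J$ be uniform on $\{1,\dots,T\}$. Start with $\tau_t$ at step $t$ and step 1 empty, and modify this as follows.

- If $J=1$, put the target at step 1.
- If $J=2$, move $\tau_2$ to step 1 and put the target at step 2.
- If $J\ge3$, draw $I$ uniformly from $\{2,\dots,J-1\}$. Move $\tau_I$ to step 1, move $\tau_J$ to step $I$, and put the target at step $J$.

For fixed $(I,J)$, this is a bijection from orderings to arrangements with the target at step $J$. So the final arrangement is uniform.

**Step 2: The reference law.** Let $\tau$ be uniform. Independently, draw $Y_1$ from the average $\bar f_1$ of $f_1(\cdot|k)$ over non-target records $k$. For $t\ge2$, draw $Y_t$ from $f_t(\cdot|\tau_t)$. Define
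$$\ell_1(k)=\frac{f_1(Y_1|k)}{\bar f_1(Y_1)},\qquad\ell_t(k)=\frac{f_t(Y_t|k)}{f_t(Y_t|\tau_t)}\quad(t\ge2),\qquad D_t=\ell_t(x)-\ell_t(x').$$
All expectations below are under this law. We have
$$\mathbb E[\ell_t(k)|\mathcal F_{t-1}]=1,\qquad\mathbb E[\ell_t(k)^r|\mathcal F_{t-1}]\le K_r,\qquad\mathbb E[D_t^2|\mathcal F_{t-1}]\le\chi.\tag{4}$$
For $t=1$, the inequalities use the convexity of $s\mapsto s^{1-r}$.

The likelihood ratio of an arrangement is a product over steps, and unchanged steps contribute one. Averaging over $(I,J)$ gives (2), with
$$a_1=1,\qquad a_2=\ell_1(\tau_2),\qquad a_t=\frac1{t-2}\sum_{s=2}^{t-1}\ell_1(\tau_s)\,\ell_s(\tau_t)\quad(t\ge3).$$
Each $a_t$ is $\mathcal F_{t-1}$-measurable and has mean one.

**Step 3: The weights are nearly uniform.** For $t\ge3$, write $a_t-1=U_t+V_t$, where
$$U_t=\frac1{t-2}\sum_{s=2}^{t-1}\big(\ell_1(\tau_s)-1\big),\qquad V_t=\frac1{t-2}\sum_{s=2}^{t-1}\ell_1(\tau_s)\big(\ell_s(\tau_t)-1\big).\tag{5}$$
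Given $Y_1$, the term $U_t$ is the mean of a sample drawn without replacement from a population with mean zero. By Fact 1, $\mathbb EU_t^2\le(K-1)/(t-2)$.

The term $V_t$ is a sum of martingale differences at times $s\ge2$. It is therefore orthogonal to $U_t$, and $\mathbb EV_t^2\le K(K-1)/(t-2)$. Hence $\mathbb Ea_t^2\le1+K^2/(t-2)$.

**Step 4: Variance of the numerator.** Since the weights are predictable, the terms $a_tD_t$ are martingale differences. Using $\mathbb Ea_2^2\le K$,
$$\mathbb E(p-p')^2=\frac1{T^2}\sum_t\mathbb E[a_t^2D_t^2]\le\frac\chi{T^2}\big(T+K^2(2+\log T)\big).$$
Finally, $(P-P')/R=\mathbb E[p-p'|Y]$, so Jensen's inequality gives (3). ∎

## C Proof of Theorem 2 and Corollary 1

Fix $\kappa\in(0,1/20]$. Put $\Lambda=\log(1/\delta)$, $z=\sqrt{2\log(E/\delta)}$ and $\mu_0=1/\sigma_{\rm tail}$. Then $2\mu_0=\sqrt{z^2+2\log T}-z$. Since $z^2\ge2\log T$,
$$2\mu_0z+2\mu_0^2=\log T,\qquad4\mu_0^2\le(2-\sqrt2)^2\log T\le0.35\log T.\tag{6}$$

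### C.1 A crude tail bound

**Lemma 3.** *Let $\sigma\ge(1+\kappa)\sigma_{\rm tail}$. Consider a Gaussian protocol with $n\in\{T-1,T\}$ steps and any two target values. Its laws are $(\varepsilon_1,\delta_1)$-close, where*
$$\varepsilon_1=4T^{-\kappa/12},\qquad\delta_1=O(T^{-3\kappa/4}\,\delta/E).$$

*Proof.* Let $L=T^{1-\kappa/4}$ and $\pi=1/(2L)$. Fix a step and a history. Let $f,f'$ be the two target densities, and let $g$ be the density of another record.

The means of $f$ and $g$ are at distance at most 2, so
$$\int(f-Lg)_+\le\bar\Phi\Big(\frac{\log L}{2\mu}-\mu\Big).$$
By (6), the argument of $\bar\Phi$ is at least
$$(1-\kappa/4)(1+\kappa)(z+\mu_0)-\mu_0\ge(1+\kappa/2)z.$$
The integral is therefore at most $h:=(\delta/E)^{1+\kappa}$, and the same holds for $f'$.

It follows that the negative part of $g-\pi f-\pi f'$ has mass at most $2\pi h$. Let $g^\circ$ be its normalized positive part. Then
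$$\tilde g=\pi f+\pi f'+(1-2\pi)g^\circ$$
is within total variation $2\pi h$ of $g$. Replace $g$ by $\tilde g$ for every non-target record, step and history. This changes each output law in total variation by at most $2\pi hn\le T^{-3\kappa/4}\delta/E$.

In the modified protocol, each non-target record can decide in advance to act as $x$, as $x'$, or according to $g^\circ$. The probabilities are $\pi$, $\pi$ and $1-2\pi$.

Let $(i,j)$ count the records acting as $x$ and as $x'$, including the target. Given these counts, the set of records using $g^\circ$ is uniform under both hypotheses, so the output has the same conditional law. By the multinomial formula, the likelihood ratio of the counts is $i/j$.

Each non-target count is binomial with mean $\pi(n-1)\asymp T^{\kappa/4}$. By the Chernoff bound, both are within a factor $1\pm T^{-\kappa/12}$ of this mean, except with probability $\exp(-\Omega(T^{\kappa/12}))$. When they are, $|\log(i/j)|\le\varepsilon_1$. The exceptional probability is $O(T^{-3\kappa/4}\delta/E)$, because $\log(E/\delta)=T^{o(1)}$. ∎

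### C.2 Upper bound

Let $\sigma\ge(1+\kappa)\max\{\sigma_{\rm bulk},\sigma_{\rm tail}\}$. Apply Observation 1 to all epochs. Consider one epoch, conditionally on the earlier outputs. All estimates below are uniform in this conditioning.

**Step 1: Replacing the denominator.** Under $R$, a uniform non-target record $k$ emits $Y_1$. Then all $T-1$ non-target records, including $k$, are shuffled over the remaining steps.

Let $P''$ be $P'$ conditioned on the target not being first. It has the same description, except that $x'$ replaces $k$ in the remaining steps. Apply Lemma 3 given $(k,Y_1)$. Since $P'\ge(1-1/T)P''$, every event $S$ satisfies
$$R(S)\le e^{\varepsilon_1}P''(S)+\delta_1\le e^{2\varepsilon_1}P'(S)+\delta_1.$$

Taking $S_1=\{R>e^{3\varepsilon_1}P'\}$ gives $R(S_1)\le e^{-\varepsilon_1}R(S_1)+\delta_1$. Hence $P'(S_1)\le R(S_1)\le2\delta_1/\varepsilon_1$.

In the same way, Lemma 3 applied to $P,P'$ shows that $S_2=\{P>e^{2\varepsilon_1}P'\}$ satisfies $P'(S_2)\le P(S_2)\le2\delta_1/\varepsilon_1$.

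Let $\mathcal G$ be the complement of $S_1\cup S_2$. Both $P(\mathcal G^c)$ and $P'(\mathcal G^c)$ are at most $\delta_2:=6\delta_1/\varepsilon_1=o(\delta/E)$. By (6), $K^2\le T^{0.7}$. So (3) yields
$$\int_{\mathcal G}\frac{(P-P')^2}{P'}\le e^{3\varepsilon_1}\int\frac{(P-P')^2}R\le(1+o(1))\frac{\chi(\sigma)}T.\tag{7}$$

**Step 2: One exponential moment.** Let $\rho=P/P'$ and $\lambda=2\Lambda/\varepsilon$. Then $\lambda\to\infty$ and $\lambda\varepsilon_1\to0$. On $\mathcal G$ we have $0\le\rho\le e^{2\varepsilon_1}$, so Taylor's theorem gives
$$\rho^{\lambda+1}\le1+(\lambda+1)(\rho-1)+\tfrac12\lambda(\lambda+1)e^{2\lambda\varepsilon_1}(\rho-1)^2.$$
Integrate over $\mathcal G$ against $P'$ and use (7):
$$\mathbb E_P[\rho^\lambda\mathbf 1_{\mathcal G}]\le\exp\Big((\lambda+1)\delta_2+(1+o(1))\frac{\lambda^2\chi(\sigma)}{2T}\Big).$$

**Step 3: Composition.** The likelihood ratio of the whole transcript is the product of the $E$ conditional ratios. Iterate the last bound and apply Markov's inequality. With target $x$, the product exceeds $e^\varepsilon$ with probability at most
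$$E\delta_2+\exp\Big(-\lambda\varepsilon+E(\lambda+1)\delta_2+(1+o(1))\frac{\lambda^2E\chi(\sigma)}{2T}\Big).$$
Here $\lambda\varepsilon=2\Lambda$ and $E(\lambda+1)\delta_2=o(\delta\Lambda)=o(1)$. By Lemma 1,
$$\frac{\lambda^2E\chi(\sigma)}{2T}\le\frac{\Lambda}{(1+\kappa)^2}.$$
So the probability is $o(\delta)$, and it bounds $H_\varepsilon$. Exchanging $x$ and $x'$ gives the other direction.

### C.3 Lower bound

Now let $P,P'$ be $E$ independent copies of the baseline pair $(G_2,G_m)$, where $m\in\{0,1\}$. Adding noise to this pair is post-processing. Hence a violation at one noise level implies a violation at all smaller levels. Passing to subsequences, we consider two cases.

**• Case $\sigma_{\rm tail}\ge\sigma_{\rm bulk}$.** Take $\sigma=(1-\kappa)\sigma_{\rm tail}$. Define $z'$ by $\bar\Phi(z')=4\delta/E$, so that $z'\sim z$. Let $S$ be the event that some output exceeds $2+\sigma z'$.

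The $E$ target steps alone give $P(S)\ge1-e^{-4\delta}\ge3\delta$. By a union bound and Fact 5,
$$P'(S)\le TE\,\bar\Phi(z'+2\mu)+E\,\bar\Phi(z'+\mu)\le4\delta\big(Te^{-2\mu z'-2\mu^2}+e^{-\mu z'}\big).$$
By (6), $2\mu z'+2\mu^2\ge(1+\kappa-o(1))\log T$ and $\mu z'\to\infty$. Thus $P'(S)=o(\delta)$, and $H_\varepsilon(P\|P')>\delta$.

**• Case $\sigma_{\rm bulk}\ge\sigma_{\rm tail}$.** Choose $\sigma$ so that $\chi:=\chi(\sigma)=(1+2\kappa)\chi(\sigma_{\rm bulk})$. Lemma 1 gives $\sigma\ge(1-\kappa)\sigma_{\rm bulk}$. So $K=e^{4\mu^2}$ satisfies $K^2\le T^{0.8}$ by (6).

Let $\mathbb E_0$ denote expectation under $Y=\sigma Z$ with $Z$ standard normal. Put
$$A=e^{2\mu Z-2\mu^2},\qquad A'=e^{m\mu Z-m^2\mu^2/2},\qquad D=A-A'.$$
Then $\mathbb E_0D=0$ and $\mathbb E_0D^2=\chi$. Moreover, for an absolute constant $C$,
$$\mathbb E_0|D|^3\le\mathbb E_0[(A+A')D^2]\le CK^2\chi.\tag{8}$$
For $\mu\ge1$, this follows from $\mathbb E_0(A+A')^3\le8K^3$ and $\chi\ge K/2$. For $\mu\le1$, it follows from $|D|\le2\mu(|Z|+1)(A+A')$ and $\chi\ge\mu^2$.

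Let $F=D\,\mathbf 1\{|D|\le T^{0.9}\}$. Then $|\mathbb E_0F|\le\chi T^{-0.9}$, and by (8),
$$\mathbb E_0[DF]=\mathbb E_0F^2=\chi\,(1+O(T^{-0.1})).$$
Also by (8), at a target step $F$ has second moment $O(T^{0.8}\chi)$ under either hypothesis.

Let $W$ be $1/T$ times the sum of $F$ over all $TE$ outputs, and put
$$\nu^2=\frac{E\chi}T=\frac{(1+2\kappa)\varepsilon^2}{2\Lambda}.$$
The law of $W$ does not depend on the target's positions. So under each hypothesis, $W$ is distributed as a sum of independent terms bounded by $T^{-0.1}$. Both of its variances, and the difference $\mathbb E_PW-\mathbb E_{P'}W$, equal $\nu^2(1+O(T^{-0.1}))$.

Take $s=(1+\kappa/2)\varepsilon/\nu$ and $S=\{W>\mathbb E_PW+s\nu\}$. Since $s$ and $1/\nu$ are $T^{o(1)}$, Facts 4 and 5 give
$$P(S)\sim\bar\Phi(s),\qquad P'(S)\sim\bar\Phi(s+\nu)\le e^{-(1+\kappa/2)\varepsilon}\,\bar\Phi(s).$$
Hence $H_\varepsilon(P\|P')\ge(1-e^{-\kappa\varepsilon/2}-o(1))\bar\Phi(s)$. Finally,
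$$\frac{s^2}2=\frac{(1+\kappa/2)^2}{1+2\kappa}\,\Lambda,$$
and the coefficient of $\Lambda$ is a constant less than one. So $\bar\Phi(s)/\delta\to\infty$.

In both cases, privacy fails at $(1-\kappa)\max\{\sigma_{\rm bulk},\sigma_{\rm tail}\}$. Since $\kappa$ is arbitrarily small, Theorem 2 follows. ∎

### C.4 Proof of Corollary 1

One epoch of balls-and-bins sampling has the exact worst-case pair $(G_1,G_0)$ (Chua et al., 2025). Products of dominating pairs dominate adaptive compositions (Zhu et al., 2022). So $\sigma_{\rm bins}$ is the noise needed by $E$ copies of $(G_1,G_0)$.

By scaling, this is half the noise needed by $E$ copies of $(G_2,G_0)$. Thus $\sigma_{\rm bins}$ is asymptotically half the replace-one value in Theorem 2.

If $E\Lambda/T\to0$, then $\sigma_{\rm bulk}\to0$. In this limit, both versions of $\chi(\sigma)$ are asymptotic to $e^{4/\sigma^2}$. The two adjacencies then need the same noise to first order, and the ratio tends to 2.

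If $E\Lambda/T\to\infty$, then $\sigma_{\rm bulk}\to\infty$, while $\sigma_{\rm tail}\to0$ because $E/\delta\le T^{O(1)}$. The two versions of $\chi(\sigma)$ are now asymptotic to $1/\sigma^2$ and $4/\sigma^2$, and the ratio tends to 1. ∎

## D Proof of Theorem 3 and Corollary 2

### D.1 Upper bound

We work under the reference law of Appendix B. Let $N=\sum_ta_tD_t=T(p-p')$. The constants $C_r$ below depend only on $r\ge2$ and the assumed moment bounds.

Apply Facts 1 and 2 to (5), using (4). This gives $\|a_t-1\|_r\le C_r/\sqrt t$, and hence $\|a_tD_t\|_r\le C_r$. We also have
$$p'-1=\frac1T\sum_t(a_t-1)+\frac1T\sum_ta_t\big(\ell_t(x')-1\big).$$
The triangle inequality, Hölder's inequality and Fact 2 now yield
$$\Big\|\sum_ta_t^2-T\Big\|_r\le C_r\sqrt T,\qquad\|p'-1\|_r\le\frac{C_r}{\sqrt T},\qquad\|N\|_r\le C_r\sqrt T.$$

Fix a small $\theta>0$. Since $r$ is arbitrary, the following hold outside an event whose probability decays faster than every power of $T$:
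$$\sum_ta_t^2\le(1+\theta)T,\qquad|p'-1|\le\theta,\qquad\max_t|a_tD_t|\le T^{1/4}.$$

Let $\varepsilon=(1+\kappa)\varepsilon_T$. Fact 3, with variance bound $(1+\theta)\chi_0T$, gives
$$\mathbb P(N\ge T\varepsilon p')\le T^{-\beta+o(1)},\qquad\beta=\frac{(1+\kappa)^2(1-\theta)^2}{1+\theta}\Big(c-\frac12\Big).$$
Discarding $\tau$ can only reduce $H_\varepsilon$. By Hölder's inequality,
$$H_\varepsilon(P\|P')\le\mathbb E\Big[\frac NT\,\mathbf 1\{N\ge T\varepsilon p'\}\Big]\le C_r\,T^{-1/2-(1-1/r)\beta+o(1)}.$$
For small $\theta$ and large $r$, this is $o(T^{-c})$. The other direction is symmetric.

### D.2 Lower bound

Relative to the product law $g^{\otimes T}$, formula (2) holds with $a_t=1$. So $N$ is a sum of i.i.d. centered variables with variance $\chi_0$ and all moments finite.

Let $\varepsilon=(1-\kappa)\varepsilon_T$. If $N\ge(1+3\theta)T\varepsilon$ and $p'\le1+\theta$, then $p-e^\varepsilon p'\ge\theta\varepsilon$ for large $T$. The event $p'>1+\theta$ has superpolynomially small probability.

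Truncate the summands of $N$ at $T^{1/4}$. This changes $N$ with superpolynomially small probability, and changes their mean and variance by superpolynomially small amounts. Fact 4 then gives
$$H_\varepsilon(P\|P')\ge T^{-1/2-(1+3\theta)^2(1-\kappa)^2(c-1/2)+o(1)}.$$
For small $\theta$, this exceeds $T^{-c}$. ∎

### D.3 Proof of Corollary 2

The Gaussian case follows from Observation 1, Lemma 1 and Theorem 3.

For local privacy, put $\gamma=e^{\varepsilon_0}$. All likelihood ratios are at most $\gamma$, so each $K_r$ is bounded. At almost every output, the three densities $(f,f',g)$ form a multiple of a point in $[1,\gamma]^3$. We claim that
$$\frac{(f-f')^2}g\le(\gamma-1)^2\big(\alpha(f+f')-\beta g\big),\qquad(\alpha,\beta)=\begin{cases}(1,1)/\gamma,&\gamma\le2,\\[2pt] \dfrac{(\gamma,2)}{(\gamma+2)(\gamma-1)},&\gamma\ge2.\end{cases}$$
The left side is convex and homogeneous of degree one, so it suffices to check the vertices of the cube. These reduce to
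$$\alpha(\gamma+1)-\beta\ge1,\qquad\alpha(\gamma+1)-\beta\gamma\ge1/\gamma,\qquad2\alpha\ge\beta\gamma.$$
For $\gamma\le2$, the first two are equalities and the third reads $\gamma\le2$. For $\gamma\ge2$, the first and third are equalities and the second reads $\gamma^2\ge\gamma+2$.

Integrating the claim gives $\chi\le(\gamma-1)^2(2\alpha-\beta)$, which is the stated value.

Binary randomized response, with all other records equal to $x'$, has $\chi=(\gamma-1)^2/\gamma$. Ternary randomized response, with all other records equal to the third symbol, has $\chi=2(\gamma-1)^2/(\gamma+2)$. Theorem 3 completes the proof. ∎

## E Useful facts

**Fact 1** (Hoeffding, 1963). The expectation of a convex function of a sample sum drawn without replacement is at most its expectation with replacement.

**Fact 2** (Burkholder, 1973, with Minkowski's inequality). For martingale differences $\xi_t$ and $r\ge2$,
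$$\Big\|\sum_t\xi_t\Big\|_r\le C_r\Big(\sum_t\|\xi_t\|_r^2\Big)^{1/2}.$$

**Fact 3** (Freedman, 1975; Fan et al., 2012). For square-integrable martingale differences $\xi_t$ and $s,v,B>0$,
$$\mathbb P\Big(\sum_t\xi_t\ge s,\ \sum_t\mathbb E[\xi_t^2|\mathcal F_{t-1}]\le v,\ \max_t\xi_t\le B\Big)\le\exp\Big(-\frac{s^2}{2(v+Bs/3)}\Big).$$
This is the supermartingale inequality applied to $\xi_t\mathbf 1\{\xi_t\le B\}$.

**Fact 4** (Feller, 1943). Consider a triangular array of independent centered variables, bounded in absolute value by $B$, with total variance $v$. If $s\ge0$ and $(1+s^3)B/\sqrt v\to0$, then their sum exceeds $s\sqrt v$ with probability $(1+o(1))\bar\Phi(s)$.

**Fact 5.** For $s,a\ge0$, shifting the Gaussian integral gives $\bar\Phi(s+a)\le e^{-as-a^2/2}\,\bar\Phi(s)$. Also, $\log\bar\Phi(s)\sim-s^2/2$ as $s\to\infty$.
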